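\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb,tikz,cite}
\allowdisplaybreaks[2]

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sd}{\mathsf{d}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}
\title{Semantic Compression with Side Information:\\ The Rate-Distortion Function without a Perfect Classifier}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Guo \emph{et al.} found the rate-distortion function of semantic compression with side information under the assumption of a perfect classifier, which lets the decoder output the semantic estimate itself. We remove this assumption for finite-alphabet memoryless sources with at least two reconstruction letters. The classifier sees only the reconstructed observation and an optional tag of rate $C\ge0$. The rate-distortion function is their minimization with one more convex constraint, and their formula remains valid exactly when $C$ is at least a threshold $C_0$.

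We then determine the further rate needed when the classifier handles disjoint blocks of $k$ symbols, possibly with different maps, while the encoder and decoder have unlimited blocklength. For strictly feasible distortions, this rate is exponentially small in $k$ if $C>C_0$. If $C<C_0$, it is $(w+\mu^*)\ln k/(2k)+O(1/k)$, with single-letter constants $w\in(0,1]$ and $\mu^*>0$. No uniqueness or smoothness of the optimal test channel is assumed. In an explicitly solved binary example, distortions that cost zero rate with a perfect classifier cost a positive rate, or are unachievable, without one.
\end{abstract}

\begin{IEEEkeywords}
Semantic communication, side information, classifier, rate-distortion function, redundancy.
\end{IEEEkeywords}

\section{Introduction}
Shannon's rate-distortion function~\cite{Shannon} is the least rate at which a memoryless source can be described to a given fidelity. Gray~\cite{Gray} extended it to side information known at both terminals, and Wyner and Ziv~\cite{WZ} to side information known at the decoder alone. In indirect source coding~\cite{Wits}, fidelity is measured against a variable hidden from the encoder. Liu, Zhang and Poor~\cite{LZP} read this variable as semantic information and asked for it to be recovered together with the observation.

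Guo \emph{et al.}~\cite{Guo}, motivated by video compression, added side information at both terminals. In their system the decoder reconstructs the observation, and a classifier infers the semantic information from the reconstruction. Their main theorem assumes that the classifier is \emph{perfect}, meaning that the decoder may output the semantic estimate directly. The second-order analyses of related models in~\cite{YSSY,LiLi} also let the decoder produce every estimate. An actual classifier has neither the compressed message nor the side information, so whatever it needs must be carried by the reconstruction. Moreover, it usually handles a short piece of the reconstruction at a time.

Carrying information in an action that has a cost of its own was studied by Gossner, Hern\'andez and Neyman~\cite{GHN} and by Cuff and Zhao~\cite{CZ}. The closest result is that of Asnani, Permuter and Weissman~\cite{APW}, who solved successive refinement without side information when one decoder sees the other's reconstruction. Permuter and Weissman~\cite{PW} solved a cascade with side information at the first two nodes, in which the last node receives an explicit message instead. Our first-order formula combines the ideas of these papers.

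Terms of order $\ln k/k$ are familiar when the \emph{whole code} has length $k$. Zhang, Yang and Wei~\cite{ZYW} obtained them under regularity conditions. More recently, Fan~\cite{Fan} found the exact coefficient for variable-length codes, and Tan~\cite{Tan} found the third-order term under an excess-distortion criterion. These results do not apply when only the classifier is short, and we shall see that the logarithmic term may then be absent.

For finite alphabets, with at least two reconstruction letters, we prove the following.
\begin{enumerate}
\item We characterize the rate-distortion function when the classifier sees the reconstruction and a tag of rate $C\ge0$ (Theorem~\ref{thm:main}). The case $C=0$ is the system of~\cite{Guo} without the perfect-classifier assumption, and large $C$ gives their main theorem. The assumption is harmless exactly when $C\ge C_0$, for a single-letter threshold $C_0$.
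\item Our main technical result concerns classifiers acting on blocks of $k$ symbols (Theorem~\ref{thm:block}). For strictly feasible distortions, the extra rate is exponentially small if $C>C_0$. If $C<C_0$, it has order $\ln k/k$, and we determine it up to $O(1/k)$ with no further regularity condition. The speed at $C=C_0$ is left open.
\item We solve a binary example in which the perfect-classifier formula is not achievable (Theorem~\ref{thm:binary}).
\end{enumerate}

Section~\ref{sec:form} gives the model and the results we quote. Section~\ref{sec:RD} states the general theorems. Sections~\ref{sec:binary} and~\ref{sec:num} treat the example, and Section~\ref{sec:concl} concludes. The longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}\label{sec:form}
\subsection{Problem Formulation}
As in~\cite{Guo}, the source $(S,X_1,X_2,Y)$ is memoryless with law $p(x_1,x_2,y)p(s|x_1)$. Here $S$ is the hidden semantic information, $(X_1,X_2)$ is the observation, and $Y$ is the side information. All alphabets are finite, the distortion measures $d_1,d_2,d_s$ are finite and nonnegative, and logarithms are natural. We abbreviate
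\[
X=(X_1,X_2),\quad T=(X,Y),\quad U=(\hat X_1,\hat X_2),\quad V=\hat S,\quad Z=(U,V).
\]
Let $\cT$ be the support of $T$, and let $\cU,\cV$ be the alphabets of $U,V$. We assume $|\cU|\ge2$ throughout, and write $[a]=\{1,\dots,\lfloor a\rfloor\}$.

\begin{figure}[t]
\centering
\begin{tikzpicture}[>=stealth]
\node (x) at (0,0) {$X^n$};
\node[draw,minimum height=9mm] (e) at (2,0) {Encoder};
\node[draw,minimum height=9mm] (d) at (5,0) {Decoder};
\node[draw,minimum height=9mm] (c) at (9.5,0) {Classifier};
\node (s) at (11.5,0) {$\hat S^n$};
\node (y) at (0,-1.1) {$Y^n$};
\draw[->] (x)--(e);
\draw[->] (e)--node[above]{rate $R$}(d);
\draw[->] ([yshift=2mm]d.east)--node[above]{$(\hat X_1^n,\hat X_2^n)$}([yshift=2mm]c.west);
\draw[->,dashed] ([yshift=-2mm]d.east)--node[below]{tag, rate $C$}([yshift=-2mm]c.west);
\draw[->] (c)--(s);
\draw[->] (y)-|(e);
\draw[->] (y)-|(d);
\end{tikzpicture}
\caption{The system. There is no tag when $C=0$.}
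\label{fig:model}
\end{figure}

An $(n,M)$ code with tag rate $C\ge0$ (Fig.~\ref{fig:model}) consists of three maps
\[
En:\cT^n\to[M],\qquad De:[M]\times\cY^n\to\cU^n\times[e^{nC}],\qquad Cl:\cU^n\times[e^{nC}]\to\cV^n.
\]
For $C=0$ this is \cite[Fig.~1]{Guo}. For $C\ge\ln|\cV|$ the tag can be $\hat S^n$ itself, which is the perfect classifier of \cite[Fig.~2]{Guo}.

Put $d_s'(x_1,\hat s)=\bE[d_s(S,\hat s)|X_1=x_1]$. Since $\hat S^n$ is a function of $T^n$, we have $\bE d_s(S_i,\hat S_i)=\bE d_s'(X_{1,i},\hat S_i)$. We therefore work with the vectors
\[
d(t,z)=\big(d_1(x_1,\hat x_1),\,d_2(x_2,\hat x_2),\,d_s'(x_1,\hat s)\big),\qquad D=(D_1,D_2,D_s),
\]
and read vector inequalities coordinatewise. A pair $(R,D)$ is \emph{achievable} if, for every $\epsilon>0$, some code has
\[
\tfrac1n\ln M\le R+\epsilon,\qquad \tfrac1n\bE\textstyle\sum_i d(T_i,Z_i)\le D+\epsilon\mathbf 1 .
\]
By concatenation and padding, one may equally require this for all large $n$. Let $R(D,C)$ be the least achievable rate, or $+\infty$ if there is none.

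A code has a \emph{$k$-block classifier} if $k$ divides $n$ and the following holds. The tag is a list $(m_1,\dots,m_{n/k})$ with $m_l\in[L]$, where $L=\lfloor e^{kC}\rfloor$. The $l$th block of $V^n$ is obtained by applying a map $g_l:\cU^k\times[L]\to\cV^k$ to the $l$th block of $U^n$ and to $m_l$. The encoder, the decoder and $n/k$ are unrestricted. Let $R_k(D,C)$ be the least rate achievable by such codes. Clearly $R_k(D,C)\ge R(D,C)$.

\subsection{Preliminaries}
\subsubsection{Conditional rate-distortion function}
Consider any finite reproduction alphabet and finitely many distortion measures $d(t,z)$, and let the decoder output $Z^n$ directly. The least rate is then the minimum of $I(X;Z|Y)$ over test channels $P(z|t)$ that meet the distortion constraints~\cite{Gray,Guo}. Dependence of $d$ on $y$ is covered by regarding $(X,Y)$ as the source.

We identify a test channel $P$ with the joint law $p(t)P(z|t)$, and write $\sI(P)=I(X;Z|Y)$ and $\sd(P)=\bE d(T,Z)$. The main theorem of~\cite{Guo} says that the rate-distortion function with a perfect classifier is
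\begin{equation}\label{eq:perfect}
R^\circ(D)=\min\{\sI(P):\sd(P)\le D\}.
\end{equation}

\subsubsection{A $k$-letter formula for block classifiers}
For $g:\cU^k\times[L]\to\cV^k$, let $\cC_g$ be the set of all pairs $(u^k,g(u^k,m))$.

\begin{lemma}\label{lem:kletter}
$R_k(D,C)$ is the minimum of $\frac1kI(X^k;Z^k|Y^k,G)$ over joint laws of $(T^k,G,Z^k)$ in which the random map $G$ is independent of $T^k$, $Z^k\in\cC_G$, and $\frac1k\bE\sum_i d(T_i,Z_i)\le D$. It is convex and non-increasing in $D$.
\end{lemma}
\begin{proof}
For fixed $g$, apply the conditional rate-distortion theorem to blocks of length $k$, with reproduction alphabet $\cC_g$. There are finitely many maps $g$, so time sharing realizes any law of $G$. Time sharing also gives convexity.

Conversely, $\ln M\ge I(X^n;Z^n|Y^n)$. The source blocks are independent, so this is at least the sum of the corresponding informations of the blocks. Take $G=g_l$ with $l$ uniform, and merge blocks with the same map using convexity of mutual information. Compactness removes the slack $\epsilon$.
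\end{proof}

\subsubsection{Two error bounds}
\emph{Hoffman's bound}~\cite{Hoffman} states that if a finite system of linear equations and inequalities has a solution, then the distance from any point to the solution set is at most a constant times the largest violation at that point.

\emph{{\L}ojasiewicz's inequality}~\cite[Theorem~6.4]{BM} concerns continuous subanalytic functions $f_1,f_2$ on a compact subanalytic set. If $f_1=0$ implies $f_2=0$, then $|f_2|\le c|f_1|^\eta$ for some $c,\eta>0$. We use it for maxima of affine functions on a compact semianalytic set, that is, one locally defined by finitely many analytic equations and inequalities.

\section{Optimal Rate-distortion Tradeoff}\label{sec:RD}
\subsection{The Rate-distortion Function}
For a test channel $P$, define
\begin{equation}\label{eq:J}
\sJ(P)=I(T;Z)-H(U)=I(T;V|U)-H(U|T)=\bE\ln\frac{P(Z|T)}{P(V|U)}.
\end{equation}
In the middle expression, $I(T;V|U)$ is the information that the classifier lacks, and $H(U|T)$ is the freedom left in the choice of the reconstruction. The first expression shows that $\sJ$ is convex in $P$.

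\begin{theorem}\label{thm:main}
For every $D$ and every $C\ge0$,
\begin{equation}\label{eq:main}
R(D,C)=\min\ I(X_1,X_2;\hat X_1,\hat X_2,\hat S|Y),
\end{equation}
where the minimum is over test channels satisfying $\sd(P)\le D$ and
\begin{equation}\label{eq:constraint}
I(X_1,X_2,Y;\hat X_1,\hat X_2,\hat S)\le H(\hat X_1,\hat X_2)+C,
\end{equation}
that is, $\sJ(P)\le C$. An empty minimum is $+\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

Since $\sJ(P)\le H(V|U)\le\ln|\cV|$, constraint~\eqref{eq:constraint} is vacuous for $C\ge\ln|\cV|$, and we recover~\eqref{eq:perfect}. For constant $Y$, the theorem is essentially the noncausal cribbing result of~\cite{APW}; see also~\cite{CZ}.

The same argument covers a classifier that also sees $Y^n$, or that sees only $\hat X_1^n$.

\begin{theorem}\label{thm:feature}
Suppose the classifier receives the tag and $B_i=\phi(U_i,Y_i)$, $i\in[n]$, where $\phi$ is a fixed function and $\phi(\cdot,y)$ is nonconstant for some $y$ of positive probability. Then Theorem~\ref{thm:main} holds with~\eqref{eq:constraint} replaced by $I(T;B,V)\le H(B)+C$.
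\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\subsection{Some Properties}
We extend $R(D,C)$ to negative $C$ by~\eqref{eq:main}--\eqref{eq:constraint}, so that its slope at $C=0$ makes sense. When $R^\circ(D)<\infty$, let
\[
C_0=C_0(D)=\min\{\sJ(P):P\text{ attains the minimum in \eqref{eq:perfect}}\}.
\]

\begin{lemma}\label{lem:prop}
$R(D,C)$ is convex and non-increasing in $(D,C)$. If $R^\circ(D)<\infty$, then $R(D,C)=R^\circ(D)$ for $C\ge C_0$, and $R(D,C)>R^\circ(D)$ for $C<C_0$.
\end{lemma}
\begin{proof}
The functions $\sI,\sJ$ are convex and continuous, $\sd$ is linear, and the set of test channels is compact. The two minima agree exactly when some minimizer of~\eqref{eq:perfect} satisfies~\eqref{eq:constraint}.
\end{proof}

\begin{remark}
If $\hat S$ is a function of $(\hat X_1,\hat X_2)$ under some minimizer of~\eqref{eq:perfect}, then $C_0\le-H(U|T)\le0$, and the perfect-classifier assumption costs nothing. This happens in the binary case study of~\cite{Guo}, where one can take $\hat S=\hat X_1$.
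\end{remark}

Let $P^{\rm u}$ be the channel under which $U$ is uniform and independent of $T$, and $V$ is constant. Then
\begin{equation}\label{eq:unif}
\sI(P^{\rm u})=0,\qquad \sJ(P^{\rm u})=-\ln|\cU|<0 .
\end{equation}
For $C\ge0$, call $(D,C)$ \emph{strictly feasible} if some $P$ has $\sJ(P)\le C$ and $\sd(P)<D$. Mixing $P$ with a little of $P^{\rm u}$ makes both inequalities strict. Hence $R$ is finite near every strictly feasible point.

\subsection{Rate-distortion Function for Block Classifiers}
Let $(D,C)$ be strictly feasible, with $C<C_0$. We need two constants. The first is the marginal value of the tag,
\[
\mu^*=\lim_{\delta\downarrow0}\frac{R(D,C-\delta)-R(D,C)}{\delta}.
\]
It is finite and positive by Lemma~\ref{lem:prop}. The second is the least $w\in[0,1]$ for which there are test channels $P',P''$ with
\begin{equation}\label{eq:w}
\sJ(P')\le C,\quad \sJ(P'')\le C,\quad \sI(P'')=0,\quad w\,\sI(P')\le R(D,C),\quad w\,\sd(P')+(1-w)\,\sd(P'')\le D .
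\end{equation}
Thus $w$ is the least fraction of time during which an optimal scheme must use a positive rate. It exists by compactness, and it is positive because $R(D,C)>0$. It equals $1$ unless $D$ lies inside a segment along which $R(\cdot,C)$ decreases linearly to zero.

\begin{theorem}\label{thm:block}
Let $C\ge0$ and let $(D,C)$ be strictly feasible. Then $R_k(D,C)\to R(D,C)$ as $k\to\infty$, and the following hold.
\begin{enumerate}
\item[(a)] If $C>C_0$, there is $c>0$ such that $0\le R_k(D,C)-R(D,C)\le e^{-ck}$ for all large $k$.
\item[(b)] If $C<C_0$, then
\begin{equation}\label{eq:expansion}
R_k(D,C)=R(D,C)+(w+\mu^*)\frac{\ln k}{2k}+O\Big(\frac1k\Big).
\end{equation}
\end{enumerate}
The constants depend on the source, the distortion measures and $(D,C)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:block}.
\end{proof}

\begin{remark}
The proof explains the two regimes. For $C>C_0$, a typical source block has exponentially many acceptable reconstructions in $\cC_G$, and a long code exploits the choice among them. For $C<C_0$, identity~\eqref{eq:gap} below charges $\mu^*$ for each nat of such choice. The system then pays the logarithmic price of a short code twice: in the message, with weight $w$, and in the information passed to the classifier, with weight $\mu^*$. This resembles the freezing transition of the random energy model~\cite{Derrida}, which Merhav~\cite{Merhav} has connected with source coding. The role of $w$ parallels that of the probability of an informative output in~\cite{Fan}.
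\end{remark}

\section{Case Study: Binary Sources}\label{sec:binary}
Let $A,S$ be fair bits and let $E\sim\text{Bernoulli}(\alpha)$, all independent. Put $A'=A\oplus E$ and
\[
X_1=(A,S),\qquad Y=(A',S).
\]
The reconstruction $\hat X_1=\hat A$ is a bit, with $d_1=\mathbf 1\{\hat A\ne A\}$. The estimate $\hat S$ is a bit, with Hamming distortion. Both $X_2$ and $\hat X_2$ are constant, with $d_2=0<D_2$. The decoder thus knows $S$, but the reconstruction is meant to display something else.

Let $0<D_1\le\alpha<\frac12$ and $0<D_s<\frac12$. With $h_b$ the binary entropy function, define
\begin{gather*}
\beta=\ln2-h_b(D_s)-C,\qquad
\psi(\theta)=(1-\alpha)h_b\Big(\frac{\theta}{1-\alpha}\Big)+\alpha h_b\Big(\frac{D_1-\theta}{\alpha}\Big),\\
\theta_0=D_1\frac{\alpha-D_1}{1-2D_1},\qquad \theta_1=(1-\alpha)D_1 .
\end{gather*}

\begin{theorem}\label{thm:binary}
For this source, $R^\circ(D)=h_b(\alpha)-h_b(D_1)$, whereas
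\[
R(D,C)=\begin{cases}
h_b(\alpha)-h_b(D_1),&\beta\le\psi(\theta_0),\\
h_b(2\theta+\alpha-D_1)-\beta,&\psi(\theta_0)<\beta\le h_b(D_1),\\
+\infty,&\beta>h_b(D_1).
\end{cases}
\]
In the middle case, $\theta\in(\theta_0,\theta_1]$ solves $\psi(\theta)=\beta$, and $R(D,C)>R^\circ(D)$. If $C\ge0$ and $\psi(\theta_0)<\beta<h_b(D_1)$, then~\eqref{eq:expansion} holds with $w=1$ and $1+\mu^*=2h_b'(2\theta+\alpha-D_1)/\psi'(\theta)$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:binary}.
\end{proof}

\section{Numerical Results}\label{sec:num}
Take $\alpha=D_1=\frac14$ and $C=0$. With a perfect classifier the rate is zero for every $D_s$. Theorem~\ref{thm:binary} gives the following rounded values, with rates in nats.
\[
\begin{array}{c|c|c|c}
\theta&D_s&R(D,0)&\text{coefficient of }\ln k/k\\\hline
1/16&0.106&0.021&0.557\\
1/8&0.044&0.051&0.683\\
1/6&0.031&0.080&1.239
\end{array}
\]
For $D_s\le0.028$, no rate suffices. The encoder's message here carries nothing about $S$ that the decoder lacks. It tells the decoder where $\hat A$ may depart from $A'$, so that these departures can signal $S$ to the classifier.

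\section{Conclusion}\label{sec:concl}
For finite-alphabet memoryless sources, removing the perfect classifier adds one convex constraint to the semantic rate-distortion function. At strictly feasible points with $C\ne C_0$, this constraint also decides whether a $k$-block classifier costs an exponentially small rate or a rate of order $\ln k/k$. The speed of convergence at $C=C_0$ and the best exponent for $C>C_0$ remain open.

\appendices
\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:feature}}\label{app:main}
\subsection{Converse of Theorem~\ref{thm:main}}
Given a code, let $P$ be the average over $i$ of the laws of $(T_i,Z_i)$. Independence of the source letters and convexity give $\ln M\ge I(X^n;Z^n|Y^n)\ge n\sI(P)$. Since $V^n$ is determined by $U^n$ and the tag, they also give
\[
nI_P(T;Z)\le I(T^n;Z^n)\le H(U^n)+nC\le nH_P(U)+nC .
\]
The distortion vector of the code is $\sd(P)$. Let $\epsilon\to0$ and use compactness.

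\subsection{A random classifier}
Fix a test channel $P$ and put $q(v|u)=P(v|u)$, defined arbitrarily where $P(u)=0$. A superscript $k$ on a law denotes its $k$-fold product. Draw $G(u^k,m)\sim q^k(\cdot|u^k)$, independently for all \emph{indices} $j=(u^k,m)\in\cU^k\times[L]$. Write $z^k(j)=(u^k,G(j))$ and $q_j=q^k(G(j)|u^k)$. For every function $f$,
\begin{equation}\label{eq:mean}
\bE\sum_j\frac{f(z^k(j))}{Lq_j}=\sum_{z^k:\,q^k(v^k|u^k)>0}f(z^k).
\end{equation}
In particular, the weights $Q(j)=P^k(z^k(j)|y^k)/(Lq_j)$ have expected sum one.

Suppose that, given $(T^k,G)$, we select an index with probability $\rho(j)$ and put $Z^k=z^k(j)$. Let $Q'(j)\ge0$ be any weights depending only on $(Y^k,G)$. The variational bound on mutual information and Jensen's inequality give
\begin{equation}\label{eq:Ibound}
I(X^k;Z^k|Y^k,G)\le\bE\ln\frac{\rho(j)}{Q'(j)}+\ln\bE\sum_{j'}Q'(j'),
\end{equation}
where $j$ is the selected index. The next lemma selects it with a likelihood encoder, as in~\cite{SCP}.

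\begin{lemma}\label{lem:soft}
If $C\ge0$ and $\sJ(P)<C$, there is $c>0$ such that $R_k(\sd(P)+e^{-ck}\mathbf 1,C)\le\sI(P)+e^{-ck}$ for all large $k$.
\end{lemma}
\begin{proof}
Put $\epsilon=(C-\sJ(P))/2$ and
\[
\omega_j=\frac{P^k(z^k(j)|T^k)}{Lq_j},\qquad \omega_j'=\omega_j\mathbf 1\{\omega_j\le e^{-\epsilon k}\},\qquad \Omega=\sum_j\omega_j' .
\]
We have $L\ge e^{kC}/2$. By~\eqref{eq:mean}, $\bE\sum_j(\omega_j-\omega_j')$ is therefore at most
\[
P^k\Big\{\sum_i\ln\frac{P(Z_i|T_i)}{q(V_i|U_i)}>k(C-\epsilon)-\ln2\Big\}.
\]
This is exponentially small by~\eqref{eq:J} and Hoeffding's inequality. Given $T^k$, the $\omega_j'$ are independent and $\sum_j\omega_j$ has mean one, so $\Var(\Omega|T^k)\le e^{-\epsilon k}$. Hence $\bE|\Omega-1|$ is exponentially small.

If $\Omega\ge\frac12$, take $\rho(j)=\omega_j'/\Omega$. Otherwise select a fixed index $j_0$; this happens with exponentially small probability. In both cases
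\[
\sum_j\big|\mathbf 1\{\Omega\ge\tfrac12\}\rho(j)-\omega_j'\big|\le|\Omega-1| .
\]
By~\eqref{eq:mean}, if $f(t^k,z^k)=O(k)$ on the support of $P^k$, then $\bE[\mathbf 1\{\Omega\ge\frac12\}f(T^k,Z^k)]$ is exponentially close to $\bE_{P^k}f$. This gives the distortion bounds.

For the rate, use~\eqref{eq:Ibound} with $Q'(j)=Q(j)+e^{-k}\mathbf 1\{j=j_0\}$. If $\Omega<\frac12$, then $\ln(\rho/Q')\le k$. If $\Omega\ge\frac12$, then
\[
\ln\frac{\rho}{Q'}\le\sum_i\ln\frac{P(Z_i|T_i)}{P(Z_i|Y_i)}+2|\Omega-1| .
\]
So $I(X^k;Z^k|Y^k,G)$ exceeds $k\sI(P)$ by at most an exponentially small amount. Apply Lemma~\ref{lem:kletter}.
\end{proof}

\subsection{Achievability of Theorem~\ref{thm:main}}
Let $P$ be feasible. By~\eqref{eq:unif} and convexity, $(1-\eta)P+\eta P^{\rm u}$ has $\sJ<C$ for every $\eta\in(0,1)$. Apply Lemma~\ref{lem:soft} to it, then let $k\to\infty$ and $\eta\to0$. \hfill$\square$

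\subsection{Proof of Theorem~\ref{thm:feature}}
The converse is as above, using $I(T^n;B^n,V^n)\le H(B^n)+nC$.

For achievability, note that $I(T;B,V)-H(B)$ is convex in $P$ and is negative at $P^{\rm u}$. We may therefore assume that the constraint is strict. Select $j=(b^k,m)$ as in Lemma~\ref{lem:soft}, with $B$ in place of $U$. If $\Omega\ge\frac12$, draw $U_i\sim P(\cdot|t_i,b_i,v_i)$ independently. Then $\phi(U_i,y_i)=b_i$, so the classifier outputs $G(j)$. If $\Omega<\frac12$, output a fixed pair $(u^k,m)$.

Give $(u^k,m)$ the weight $Q(b^k,m)\prod_iP(u_i|y_i,b_i,v_i)$, where $b_i=\phi(u_i,y_i)$ and $v^k=G(b^k,m)$. Add $e^{-k}$ at the fixed pair. The expected total weight is $1+e^{-k}$. When $\Omega\ge\frac12$, the ratio of selection probability to weight is again at most $P^k(z^k|t^k)/(\Omega P^k(z^k|y^k))$. The estimates of Lemma~\ref{lem:soft} thus hold with $(u^k,m)$ as the reproduction letter.

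Finally, apply the conditional rate-distortion theorem to blocks, with reproduction alphabet $\cU^k\times[L]$, and time-share over $G$. The block distortion now depends on $y^k$, which that theorem allows. \hfill$\square$

\section{Proof of Theorem~\ref{thm:block}}\label{app:block}
Write $R=R(D,C)$, $R_k=R_k(D,C)$ and $\delta_k=\ln k/(2k)$. The arguments below apply to any nonnegative vector-valued $d(t,z)$.

\subsection{Convergence and part (a)}
Take $P_1$ with $\sJ(P_1)<C$ and $\sd(P_1)<D$. Applying Lemma~\ref{lem:soft} to mixtures of an optimal channel with $P_1$ gives $R_k\to R$. Applying it to $P_1$ itself gives $R_k(D-\eta\mathbf 1,C)=O(1)$ for some $\eta>0$.

If $C>C_0$, some optimal channel has $\sJ<C$, so $R_k(D+e^{-ck}\mathbf 1,C)\le R+e^{-ck}$. Convexity between these two distortion vectors gives $R_k\le R+O(e^{-ck})$, which proves (a).

From now on, $C<C_0$.

\subsection{Optimality conditions}
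For $\lambda\in\mathbb R_+^3$ and $\mu\ge0$, let
\[
\cL_{\lambda,\mu}(P)=\sI(P)+\lambda\cdot\sd(P)+\mu\sJ(P).
\]
We always have $\min_P\cL_{\lambda,\mu}\le R+\lambda\cdot D+\mu C$. Call $(\lambda,\mu)$ \emph{dual optimal} if equality holds. The dual optimal pairs are the negatives of the subgradients of $R(\cdot,\cdot)$ at $(D,C)$. They form a nonempty compact set, on which the largest value of $\mu$ is $\mu^*$.

Every dual optimal pair has $\mu>0$, since $\mu=0$ would give $R\le R^\circ(D)$. For such a pair, every minimizer of~\eqref{eq:main} minimizes $\cL_{\lambda,\mu}$ and has $\sJ=C$.

Let $\mu>0$. For a function $\jmath:\cT\to\mathbb R$ and a strictly positive law $r$ on $\cU$, define
\begin{align*}
f_z(t)&=\jmath(t)-\lambda\cdot d(t,z),&
\bar f_z(y)&=(1+\mu)\ln\sum_xp(x|y)e^{f_z(x,y)/(1+\mu)},\\
\Psi_z&=\mu\ln\sum_yp(y)e^{\bar f_z(y)/\mu},&
\gamma(z)&=\mu\ln r(u)-\Psi_z .
\end{align*}
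Define strictly positive laws $\pi_z$ on $\cT$ by
\[
\pi_z(x|y)=p(x|y)e^{(f_z(t)-\bar f_z(y))/(1+\mu)},\qquad \pi_z(y)=p(y)e^{(\bar f_z(y)-\Psi_z)/\mu}.
\]
These definitions give, for all $t$ and $z$,
\begin{equation}\label{eq:star}
(1+\mu)\ln\frac{\pi_z(x|y)}{p(x|y)}+\mu\ln\frac{\pi_z(y)}{p(y)}+\mu\ln r(u)+\lambda\cdot d(t,z)=\jmath(t)+\gamma(z).
\end{equation}
Call $(\lambda,\mu,\jmath,P)$ a \emph{certificate} if $P$ is a test channel, $r=P_U$ is strictly positive, and
\begin{equation}\label{eq:cert}
P(t,z)=P(z)\pi_z(t),\qquad\gamma(z)\ge0,\qquad P(z)\gamma(z)=0\qquad\text{for all }t,z.
\end{equation}
Call it \emph{tight} if also $\sJ(P)=C$. Put
\[
\xi(t,z)=\ln\frac{\pi_z(t)r(u)}{p(t)}-C .
\]
For a certificate, $\xi(t,z)=\ln[P(z|t)/P(v|u)]-C$ whenever $P(z)>0$.

\begin{lemma}\label{lem:cert}
Let $\mu>0$ and $C\ge0$.
\begin{enumerate}
\item[(i)] $P$ minimizes $\cL_{\lambda,\mu}$ if and only if $(\lambda,\mu,\jmath,P)$ is a certificate for some $\jmath$. In that case $\min\cL_{\lambda,\mu}=\bE\jmath(T)$.
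\item[(ii)] The tight certificates with $(\lambda,\mu)$ in a compact box in $\mathbb R_+^3\times(0,\infty)$ form a compact semianalytic set.
\item[(iii)] On that set, $\xi$ is bounded, $\bE_P\xi=0$, and $\bE_P\Var(\xi|T)$ is bounded away from zero.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) For a law $\pi$ on $\cT$, let
\[
\Phi(\pi)=(1+\mu)\KL(\pi_{X|Y}\|p_{X|Y}|\pi_Y)+\mu\KL(\pi_Y\|p_Y).
\]
This function is convex, and
\[
\cL_{\lambda,\mu}(P)=\sum_zP(z)\Phi(P_{T|z})+\lambda\cdot\sum_{t,z}P(t,z)d(t,z)+\mu\sum_uP(u)\ln P(u).
\]
The right side is convex and finite on all nonnegative arrays $P(t,z)$. The affine constraints $\sum_zP(t,z)=p(t)$ have a strictly positive solution, so they admit Lagrange multipliers~\cite[Theorem~28.2]{Rock}. Write these as $\jmath(t)+\mu$. A minimizer $P$ then minimizes, over all nonnegative arrays,
\[
\sum_zP(z)\big[\Phi(P_{T|z})-\bE_{P_{T|z}}f_z\big]+\mu\sum_u\big[P(u)\ln P(u)-P(u)\big].
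\]
Apply the Gibbs variational principle first in $x$ and then in $y$. The first bracket has minimum $-\Psi_z$, attained only at $\pi_z$. Next minimize over the numbers $P(z)\ge0$. The second bracket has slope $-\infty$ at zero, so $P(u)>0$. The first-order conditions are the last two parts of~\eqref{eq:cert}.

Conversely, given a certificate, average~\eqref{eq:star} under any test channel $\sigma$. This gives
\[
\cL_{\lambda,\mu}(\sigma)-\bE\jmath=(1+\mu)\KL(\sigma_{X|YZ}\|\pi|\sigma_{YZ})+\mu\KL(\sigma_{Y|Z}\|\pi|\sigma_Z)+\mu\KL(\sigma_U\|r)+\bE_\sigma\gamma .
\]
The right side is nonnegative and vanishes at $\sigma=P$.

(ii) From $\gamma\ge0$ we get $\Psi_z\le0$. Taking $\pi$ to be the point mass at $t$ in $\bE_\pi f_z-\Phi(\pi)\le\Psi_z$ gives $f_z(t)\le-(1+\mu)\ln p(t)$. So $\jmath$ is bounded above. Also $\bE\jmath=\min\cL_{\lambda,\mu}\ge-\mu\ln|\cU|$, so $\jmath$ is bounded. It follows that $\pi_z$ and $r(u)\ge e^{\Psi_z/\mu}$ are bounded away from zero. Conditions~\eqref{eq:cert}, and tightness in the form $\bE_P\xi=0$, are closed and analytic where $\mu>0$ and $r>0$.

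(iii) Only the variance remains. If it were zero, then $P(z|t)=c(t)P(v|u)$ for some function $c$. Summing over $z$ gives $c=1/|\cU|$. Then $\sJ(P)=-\ln|\cU|<C$, which contradicts tightness. Compactness makes the bound uniform.
\end{proof}

\subsection{Lower bound in part (b)}
Anti-concentration under a tilted backward channel is the source of the logarithmic term, as in the converse of~\cite{Fan}. We need a version that charges only a fraction of the entropy of a randomized selection.

\begin{lemma}\label{lem:anti}
Let $0<\epsilon<1$. Let $\nu$ and $\pi$ be laws on a finite set with $\nu=\pi e^{\zeta-\ell}$, where $\zeta$ is real and $\ell\in[0,\infty]$. If $\pi\{a\le\zeta<a+1\}\le\varrho$ for all $a$, then
\[
\KL(\nu\|\pi)+\epsilon\,\bE_\nu\ell\ge\ln(1/\varrho)-c_\epsilon ,
\]
where $c_\epsilon$ depends only on $\epsilon$.
\end{lemma}
\begin{proof}
The left side is $\bE_\nu W$, where $W=\zeta-(1-\epsilon)\ell$. On $\{W\le a\}$ we have $\ell\ge(\zeta-a)^+/(1-\epsilon)$. Therefore
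\[
\nu\{W\le a\}\le e^a\,\bE_\pi\exp\Big(\zeta-a-\frac{(\zeta-a)^+}{1-\epsilon}\Big)\le c\varrho e^a .
\]
The last step sums over unit intervals; the integrand decays exponentially in $|\zeta-a|$, so $c$ depends only on $\epsilon$. Integrating this tail bound gives $\bE_\nu W\ge-\ln(c\varrho)-1$.
\end{proof}

\emph{Step 1: an identity for the extra rate.}
Fix a dual optimal $(\lambda,\mu)$ with $\mu=\mu^*$, a minimizer $P$ of~\eqref{eq:main}, and a tight certificate for them. Then $\bE\jmath=R+\lambda\cdot D+\mu C$.

Let $(T^k,G,Z^k)$ attain the minimum in Lemma~\ref{lem:kletter}, and denote its law by $\nu$. Define the nonnegative quantities
\begin{align*}
\Delta_1&=\bE\KL\Big(\nu_{X^k|Y^kZ^kG}\,\Big\|\prod_i\pi_{Z_i}(\cdot|Y_i)\Big),&
\Delta_2&=\bE\KL\Big(\nu_{Y^k|Z^kG}\,\Big\|\prod_i(\pi_{Z_i})_Y\Big),\\
\Delta_3&=\bE\KL(\nu_{U^k|G}\|r^k),&
\Delta_4&=kC-H(V^k|U^k,G),\\
\Delta_5&=H(Z^k|T^k,G).
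\end{align*}
Sum~\eqref{eq:star} over the $k$ positions and take expectations. The three logarithms contribute, respectively,
\[
kR_k-\Delta_1,\qquad I(Y^k;Z^k|G)-\Delta_2,\qquad-H(U^k|G)-\Delta_3 .
\]
Moreover $kR_k+I(Y^k;Z^k|G)-H(U^k|G)=kC-\Delta_4-\Delta_5$. Consequently
\begin{equation}\label{eq:gap}
k(R_k-R)=(1+\mu)\Delta_1+\mu(\Delta_2+\Delta_3+\Delta_4+\Delta_5)+\bE\sum_i\gamma(Z_i)+\lambda\cdot\Big(kD-\bE\sum_id(T_i,Z_i)\Big).
\end{equation}
Every term on the right is nonnegative. We may assume $k(R_k-R)\le(1+\mu)\ln k$, since otherwise the lower bound already holds. Every term is then $O(\ln k)$.

\emph{Step 2: anti-concentration.}
Let $K_1$ count the positions with $\pi_{Z_i}(\cdot|Y_i)\ne p(\cdot|Y_i)$, and let $K_2$ count those with $\pi_{Z_i}\ne p$. Put $\epsilon=\mu/(1+\mu)$.

Condition on $(G,Y^k,Z^k)=(g,y^k,z^k)$. By Bayes' rule, the law of $X^k$ has the form in Lemma~\ref{lem:anti}, with
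\[
\pi=\prod_i\pi_{z_i}(\cdot|y_i),\qquad \ell=-\ln\nu(z^k|t^k,g),\qquad \zeta=\sum_i\ln\frac{p(x_i|y_i)}{\pi_{z_i}(x_i|y_i)}-\ln\nu(z^k|y^k,g).
\]
Under $\pi$ the summands are independent, their laws come from a fixed finite list, and exactly $K_1$ of them are nonconstant. The Berry--Esseen theorem gives $\varrho=O((1+K_1)^{-1/2})$. Averaging the conclusion of the lemma, we obtain
\[
\Delta_1+\epsilon\Delta_5\ge\tfrac12\bE\ln(1+K_1)-O(1).
\]
Now condition only on $(G,Z^k)$, and apply the same argument to $T^k$ with $\pi=\prod_i\pi_{z_i}$. By the chain rule for divergence,
\[
\Delta_1+\Delta_2+\epsilon\Delta_5\ge\tfrac12\bE\ln(1+K_2)-O(1).
\]
Add $\mu$ times the second inequality to the first. Since $(1+\mu)\epsilon=\mu$, identity~\eqref{eq:gap} yields
\begin{equation}\label{eq:K}
k(R_k-R)\ge\tfrac12\bE\ln(1+K_1)+\tfrac\mu2\bE\ln(1+K_2)-O(1).
\end{equation}

\emph{Step 3: the joint type is near a polytope.}
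Let $\Pi$ be the polytope of laws $\sigma(t,z)$ satisfying the linear equations
\begin{equation}\label{eq:Pi}
\sigma_T=p,\qquad\sigma(t,z)=\sigma(z)\pi_z(t),\qquad\sigma_U=r,\qquad\bE_\sigma\gamma=0,\qquad\bE_\sigma\xi=0 .
\end{equation}
It contains $P$. Each $\sigma\in\Pi$ forms a tight certificate with the same $\jmath$, so
\begin{equation}\label{eq:onPi}
\sJ(\sigma)=C,\qquad \sI(\sigma)=R+\lambda\cdot(D-\sd(\sigma)).
\end{equation}
Let $\tau$ be the joint type of $(T^k,Z^k)$, and put $\epsilon_k=\sqrt{\ln k/k}$. We claim that $\tau$ violates each equation in~\eqref{eq:Pi} by $O(\epsilon_k)$ in expectation. For the first equation this holds because $T^k$ is i.i.d., and for the fourth it follows from~\eqref{eq:gap}.

For the second, let $N=k(\tau(t,z)-\tau(z)\pi_z(t))$. Given $Z^k$, under $\prod_i\pi_{Z_i}$, Hoeffding's lemma gives $\bE e^{\epsilon_k|N|}\le2e^{k\epsilon_k^2/8}$. The variational formula for divergence then gives
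\[
\epsilon_k\bE_\nu|N|\le\Delta_1+\Delta_2+\ln2+k\epsilon_k^2/8=O(\ln k).
\]
The third equation is handled in the same way, using $\Delta_3$.

For the last, put $\Xi=\sum_i\xi(T_i,Z_i)$. The computation in Step~1 gives $\bE\Xi=-(\Delta_1+\dots+\Delta_5)$. Bounding $\nu(z^k|t^k,g)$ by one on $\cC_g$ gives
\[
\bE e^\Xi\le e^{-kC}\,\bE\sum_{z^k\in\cC_G}r^k(u^k)\le1 .
\]
Thus $\bE\Xi^+\le1$ and $\bE|\Xi|=O(\ln k)$, which proves the claim.

By Hoffman's bound, there is a random $\sigma\in\Pi$ with $\bE\|\tau-\sigma\|=O(\epsilon_k)$.

\emph{Step 4: counting the positions.}
For $b=1,2$, write $K_b=k\kappa_b(\tau)$, where $\kappa_b$ is linear and nonnegative. On $\Pi$, $\kappa_1=0$ implies $\sI=0$. Also $\kappa_2>0$ on $\Pi$: otherwise $Z$ would be independent of $T$, and $\sJ=-H(r)<0\le C$ would contradict~\eqref{eq:onPi}.

Let $\kappa_0$ be the least positive value of $\kappa_1$ or $\kappa_2$ at a vertex of $\Pi$. The functions $\chi_b=\min\{1,\kappa_b/\kappa_0\}$ are concave and Lipschitz. Concavity of the logarithm gives
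\begin{equation}\label{eq:chi}
\ln(1+K_b)\ge\chi_b(\tau)\ln(1+k\kappa_0).
\end{equation}
Since $\chi_2=1$ on $\Pi$, we have $\bE\chi_2(\tau)\ge1-O(\epsilon_k)$.

Write $\sigma$ as a convex combination of the vertices $\sigma_e$ of $\Pi$, and let $a_e$ be the expected weights. Concavity gives $\bE\chi_1(\sigma)\ge\sum_{e:\kappa_1(\sigma_e)>0}a_e$. By the distortion constraint, \eqref{eq:onPi} and the last term of~\eqref{eq:gap}, the probability vector $(a_e)$ satisfies
\[
\sum_ea_e\sd(\sigma_e)\le D,\qquad\sum_ea_e\sI(\sigma_e)\le R
\]
up to errors $O(\epsilon_k)$. Decomposing $P$ into vertices gives a probability vector that satisfies these inequalities exactly. By Hoffman's bound, $(a_e)$ is within $O(\epsilon_k)$ of some exact solution.

For an exact solution, average the vertices with $\kappa_1>0$ to form $P'$, and the others to form $P''$. A group of zero weight may be replaced by $P^{\rm u}$. These channels satisfy~\eqref{eq:w} with the weight of the first group in place of $w$, so that weight is at least $w$. Hence $\bE\chi_1(\tau)\ge w-O(\epsilon_k)$.

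Since $\epsilon_k\ln k\to0$, inequalities~\eqref{eq:K} and~\eqref{eq:chi} give $R_k\ge R+(w+\mu^*)\delta_k-O(1/k)$.

\subsection{Upper bound in part (b)}
Let $F_k(\lambda)$ be the minimum of
\[
\frac1k\Big[I(X^k;Z^k|Y^k,G)+\lambda\cdot\bE\sum_id(T_i,Z_i)\Big]
\]
over the laws in Lemma~\ref{lem:kletter}, with the distortion constraint dropped.

\begin{lemma}\label{lem:frozen}
Uniformly over tight certificates with $(\lambda,\mu)$ in a compact box in $\mathbb R_+^3\times(0,\infty)$,
\[
F_k(\lambda)\le\sI(P)+\lambda\cdot\sd(P)+(1+\mu)\delta_k+O(1/k).
\]
If $X$ is constant, $1+\mu$ can be replaced by $\mu$.
\end{lemma}
\begin{proof}
All constants below are uniform, by Lemma~\ref{lem:cert}(iii). Draw $G$ as in Appendix~\ref{app:main}. Every letter $z$ that occurs has $P(z)>0$, because $r>0$. Select an index that maximizes $\Xi=\sum_i\xi(t_i,z_i)$, and call the maximum $\Xi_{\max}$. We first show that
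\begin{equation}\label{eq:max}
\bE\Xi_{\max}\ge-\tfrac12\ln k-O(1).
\end{equation}

Let $\bar\xi=\bar\xi(t^k)$ be the mean of $\Xi$ under $P^k(\cdot|t^k)$. Then $\bar\xi(T^k)$ is a sum of bounded i.i.d.\ terms of mean zero, so $\bE\bar\xi^2=O(k)$. Call $t^k$ typical if $|\bar\xi|\le k^{2/3}$ and the conditional variance of $\Xi$ is at least $\frac k2\bE_P\Var(\xi|T)$. By Hoeffding's inequality, the other sequences have probability $o(1/k)$. They can be ignored, since $|\Xi|=O(k)$ always.

There are constants $b,c$ such that, for large $k$, typical $t^k$ and $|a-\bar\xi|\le2k^{2/3}$,
\begin{equation}\label{eq:local}
P^k\{a\le\Xi\le a+b\,|\,t^k\}\ge k^{-1/2}e^{-c(1+(a-\bar\xi)^2/k)} .
\end{equation}
To see this, tilt the law by $e^{\theta\Xi}$. The summands are bounded, so the tilted variance has order $k$ for $|\theta|\le1$. Thus some $\theta$ with $|\theta|=O(|a-\bar\xi|/k)$ makes the tilted mean equal to $a$. For a large fixed $b$, the Berry--Esseen theorem gives the interval $[a,a+b]$ tilted probability at least $k^{-1/2}$. On this interval, by Jensen's inequality, the density of the original law with respect to the tilted one is at least $e^{-\theta(\Xi-\bar\xi)}\ge e^{-|\theta|(|a-\bar\xi|+b)}$. This proves~\eqref{eq:local}.

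We have $q^k(v^k|u^k)=P^k(z^k|t^k)e^{-\Xi-kC}$ and $L\ge e^{kC}/2$. Hence the expected number of indices with $\Xi\in[a,a+b]$ is at least $\frac12e^{-a-b}$ times the probability in~\eqref{eq:local}. Take
\[
a=-\tfrac12\ln k-(2c+b+1)(1+\bar\xi^2/k)-x,\qquad0\le x\le\ln k .
\]
Then $|a|=O(k^{1/3})$, so $(a-\bar\xi)^2/k\le1+2\bar\xi^2/k$ for large $k$. The expected number is therefore at least $e^x$. The values of $G$ are independent, so $\Pr\{\Xi_{\max}<a\,|\,t^k\}\le\exp(-e^x)$. Integrate over $x$; the range $x>\ln k$ contributes $O(ke^{-k})$. Averaging over $t^k$ proves~\eqref{eq:max}.

When $P(z)>0$, we have $\gamma(z)=0$ and $\pi_z(x|y)/p(x|y)=P(z|t)/P(z|y)$. Identity~\eqref{eq:star} then becomes
\[
\ln\frac{q(v|u)}{P(z|y)}+C+\lambda\cdot d(t,z)=\jmath(t)-\mu C-(1+\mu)\xi(t,z).
\]
Apply~\eqref{eq:Ibound} with $Q'=Q$, and use $\ln L\le kC$. This gives
\[
kF_k(\lambda)\le k(\bE\jmath-\mu C)-(1+\mu)\bE\Xi_{\max}.
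\]
Since $\bE\jmath-\mu C=\sI(P)+\lambda\cdot\sd(P)$, the first claim follows from~\eqref{eq:max}. If $X$ is constant, the mutual information is zero, and~\eqref{eq:star} reads $\lambda\cdot d=\jmath-\mu C-\mu\xi$. This gives the second claim.
\end{proof}

\emph{Step 1: choice of multipliers.}
For large $k$, the convex functions $R_k(\cdot,C)$ are finite on a fixed neighborhood of $D$, and they converge there to $R(\cdot,C)$. Let $-\lambda_k$ be a subgradient of $R_k(\cdot,C)$ at $D$. Then $\lambda_k\ge0$ and
\begin{equation}\label{eq:dualk}
R_k=F_k(\lambda_k)-\lambda_k\cdot D .
\end{equation}
By \cite[Theorem~24.5]{Rock}, the $\lambda_k$ are bounded, and each limit point $\lambda$ is the negative of a subgradient of $R(\cdot,C)$ at $D$. Equivalently, $F(\lambda)=R+\lambda\cdot D$, where
\[
F(\lambda)=\min\{\sI(P)+\lambda\cdot\sd(P):\sJ(P)\le C\}.
\]

Call $\mu\ge0$ a multiplier for $F(\lambda)$ if $F(\lambda)=\min\cL_{\lambda,\mu}-\mu C$. By~\eqref{eq:unif}, multipliers exist and are at most $\lambda\cdot\sd(P^{\rm u})/\ln|\cU|$. By continuity, limits of multipliers are multipliers.

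Let $\mu_k$ be a multiplier for $F(\lambda_k)$. Every limit point of $(\lambda_k,\mu_k)$ is dual optimal, so $\mu_k$ is bounded away from zero for large $k$. A minimizer for $F(\lambda_k)$ therefore has a tight certificate. Lemma~\ref{lem:frozen} gives
\begin{equation}\label{eq:up1}
F_k(\lambda_k)\le F(\lambda_k)+(1+\mu_k)\delta_k+O(1/k).
\end{equation}

\emph{Step 2: blocks of rate zero.}
Let $P',P''$ attain~\eqref{eq:w}. This step is needed only if $w<1$.

Consider the auxiliary problem with constant $X$, the same $Y$, and distortion $\bE[d(T,z)|Y=y]$. Its test channels are the original ones with $\sI=0$, and they have the same $\sJ$ and $\sd$. Let $F^0$ be its version of $F$. Its $k$-letter laws are also admissible in the original problem, with zero mutual information and the same distortions.

We claim that if $(\lambda,\mu)$ is dual optimal, then every multiplier $\mu^0$ for $F^0(\lambda)$ equals $\mu$. By~\eqref{eq:w},
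\begin{equation}\label{eq:split}
w\cL_{\lambda,\mu}(P')+(1-w)\cL_{\lambda,\mu}(P'')\le R+\lambda\cdot D+\mu C=\min\cL_{\lambda,\mu}.
\end{equation}
Equality must hold. Hence $P''$ minimizes $\cL_{\lambda,\mu}$ and $\sJ(P'')=C$, so $P''$ attains $F(\lambda)$ and $F^0(\lambda)$. Among channels $P(z|y)$, it thus minimizes both $\lambda\cdot\sd+\mu\sJ$ and $\lambda\cdot\sd+\mu^0\sJ$.

Take $\xi$ from a certificate of $P''$. On the support of $P''$ it depends only on $(y,z)$. Consider the curve $P_\theta(z|y)\propto P''(z|y)e^{\theta\xi}$, whose support does not change. Both objectives have derivative zero at $\theta=0$. By~\eqref{eq:J}, the derivative of $\sJ$ there is $\bE\Var(\xi|Y)$, which is positive by Lemma~\ref{lem:cert}(iii). Hence $\mu^0=\mu$.

Let $\mu_k^0$ be a multiplier for $F^0(\lambda_k)$. These are bounded by~\eqref{eq:unif}, and the claim keeps them away from zero for large $k$. Applying Lemma~\ref{lem:frozen} to the auxiliary problem gives
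\begin{equation}\label{eq:up0}
F_k(\lambda_k)\le F^0(\lambda_k)+\mu_k^0\delta_k+O(1/k).
\end{equation}

\emph{Step 3: combining the bounds.}
We have $F(\lambda_k)\le\sI(P')+\lambda_k\cdot\sd(P')$ and $F^0(\lambda_k)\le\lambda_k\cdot\sd(P'')$. Average~\eqref{eq:up1} and~\eqref{eq:up0} with weights $w$ and $1-w$, and use~\eqref{eq:w} and~\eqref{eq:dualk}. This gives
\begin{equation}\label{eq:almost}
R_k\le R+\big(w+\max\{\mu_k,\mu_k^0\}\big)\delta_k+O(1/k).
\end{equation}
If $w=1$, omit the auxiliary problem here and below.

Consider pairs of tight certificates, one for each problem, with a common $\lambda$. Restrict $(\lambda,\mu)$ and $(\lambda,\mu^0)$ to a compact box in $\mathbb R_+^3\times(0,\infty)$ that contains the tails of our sequences. By Lemma~\ref{lem:cert}(ii), these pairs form a compact semianalytic set. On it define
\[
f_1=R+\lambda\cdot D+\mu C-\bE\jmath\ge0,\qquad f_2=\big(\max\{\mu,\mu^0\}-\mu^*\big)^+,
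\]
where $\jmath$ belongs to the certificate for the original problem.

Suppose $f_1=0$. Then $(\lambda,\mu)$ is dual optimal, so $\mu\le\mu^*$. The tight auxiliary certificate shows that $\mu^0$ is a multiplier for $F^0(\lambda)$, so $\mu^0=\mu$ by Step~2. Hence $f_2=0$. By {\L}ojasiewicz's inequality, $f_2\le cf_1^\eta$ on the whole set.

At the $k$th pair of certificates, $R\le R_k$, \eqref{eq:dualk} and~\eqref{eq:up1} give
\[
f_1=R+\lambda_k\cdot D-F(\lambda_k)\le F_k(\lambda_k)-F(\lambda_k)=O(\delta_k).
\]
So $\max\{\mu_k,\mu_k^0\}\le\mu^*+O(\delta_k^\eta)$. Since $\delta_k^{1+\eta}=o(1/k)$, inequality~\eqref{eq:almost} becomes $R_k\le R+(w+\mu^*)\delta_k+O(1/k)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:binary}}\label{app:binary}
Because $S$ is independent of $(A,A')$, every test channel satisfies
\begin{equation}\label{eq:prod}
\sI(P)\ge I(A;\hat A|A'),\qquad \sJ(P)\ge I(S;\hat S)-H(\hat A|A,A').
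\end{equation}
Both are equalities for product channels $P(\hat a|a,a')P(\hat s|s)$. The least $I(S;\hat S)$ at distortion $D_s$ is $\ln2-h_b(D_s)$. We must therefore minimize $I(A;\hat A|A')$ subject to $\Pr\{\hat A\ne A\}\le D_1$ and $H(\hat A|A,A')\ge\beta$.

This problem is convex and invariant under complementing $A,A',\hat A$ together. We may thus assume that $N=\hat A\oplus A'$ depends on $(A,A')$ only through $E$. The problem becomes
\[
\min\{I(E;N):\Pr\{N\ne E\}\le D_1,\ H(N|E)\ge\beta\}.
\]
The distortion constraint is tight at a minimizer. Indeed, if $I(E;N)=0$, the distortion is at least $\alpha\ge D_1$. If $I(E;N)>0$ and there were slack, mixing with an independent fair $N$ would lower the objective and keep both constraints.

The channel is now determined by $\theta=\Pr\{E=0,N=1\}\in[0,D_1]$, and
\[
H(N|E)=\psi(\theta),\qquad I(E;N)=h_b(2\theta+\alpha-D_1)-\psi(\theta).
\]
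The objective is convex in $\theta$ and equals $h_b(\alpha)-H(E\oplus N|N)\ge h_b(\alpha)-h_b(D_1)$. Equality holds exactly when $E\oplus N$ is independent of $N$, that is, at $\theta=\theta_0$. The function $\psi$ is strictly concave, with maximum $h_b(D_1)$ at $\theta_1>\theta_0$. The optimum is therefore the least $\theta\ge\theta_0$ with $\psi(\theta)\ge\beta$, if there is one. This proves the formulas for $R^\circ$ and $R$, and the strict inequality.

Now let $C\ge0$ and $\psi(\theta_0)<\beta<h_b(D_1)$. Then $C<C_0$. The point is strictly feasible, because $\beta<h_b(D_1)$ survives a small decrease of $D$. Differentiating the formula for $R$ in $\beta$ gives the stated $\mu^*$.

It remains to show that $w=1$. Fix a dual optimal $(\lambda,\mu)$. By~\eqref{eq:prod} and its equality case, the marginal channel $P(\hat a|a,a')$ of any minimizer of $\cL_{\lambda,\mu}$ minimizes
\[
I(A;\hat A|A')+\lambda_1\Pr\{\hat A\ne A\}-\mu H(\hat A|A,A').
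\]
This function is strictly convex, since $\mu>0$. All minimizers of $\cL_{\lambda,\mu}$ therefore share the marginal channel found above, and so have $\sI\ge R(D,C)>0$. If $w<1$, then~\eqref{eq:split} would make $P''$ a minimizer with $\sI(P'')=0$, a contradiction. \hfill$\square$

\end{document}
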